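\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\hb}{\widehat{\beta}_n}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Least trimmed squares under heavy tails:\\ rates between root-$n$ and cube root,\\ and a barrier for residual criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least trimmed squares (LTS) estimator is preferred to least median of squares because it converges at the rate $n^{-1/2}$ rather than $n^{-1/3}$. That rate has been proved under moment conditions on the carriers. We show that it can fail without them.

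At an elliptical distribution with a bounded unimodal density, the LTS is root-$n$ consistent if and only if the mean is finite, and its error is always $o_p(n^{-1/3})$. We find the exact rate and limit law when the population LTS is unique and nondegenerate and the density varies regularly in all directions, with tail index $\kappa\in(0,1]$ and infinite mean. The limit is the minimizer of a quadratic plus a fractional Brownian field. In particular, contaminating the standard normal law with any fraction of a spherical $t_\kappa$ law slows the LTS to $(\log n/n)^{1/2}$ if $\kappa=1$, and to $n^{-1/(3-\kappa)}$ if $\kappa<1$. In the second case the bootstrap is inconsistent. S- and MM-estimators with smooth losses such as the biweight have the same rates at these contaminated laws.

At the same laws, no criterion computed from the residual vector alone can reliably rank the true fit above a fit whose slope error is of smaller order than this rate, although root-$n$ estimation is possible.

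\medskip
\noindent\textbf{AMS 2020 Classification:} Primary 62J05, 62G35; Secondary 62E20, 60G22.

\noindent\textbf{Key words and phrases:} trimmed squares, leverage points, elliptical distributions, rate of convergence, fractional Brownian field, bootstrap.

\noindent\textbf{Running title:} Least trimmed squares under heavy tails.
\end{abstract}

\section{Introduction}

In linear regression with random carriers one observes independent copies $z_1,\dots,z_n$ of a vector $z=(x^\top,y)^\top\in\R^p$, $p\ge2$. With $w=(1,x^\top)^\top$, a coefficient vector $\beta\in\R^p$ has the residuals $r_i(\beta)=y_i-w_i^\top\beta$. A single remote point can ruin the least squares fit. Rousseeuw (1984) proposed two estimators that withstand almost $50\%$ of such points. One is the least median of squares (LMS). The other is the least trimmed squares (LTS),
\begin{equation}\label{lts}
\hb\in\arg\min_{\beta\in\R^p}O^n(\beta),\qquad O^n(\beta)=\frac1n\sum_{i=1}^h r^2_{i:n}(\beta),
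\end{equation}
where $r^2_{1:n}\le\dots\le r^2_{n:n}$ are the ordered squared residuals, $h=\lfloor\alpha n\rfloor+1$ and $\alpha\in[1/2,1)$ is fixed.

The LMS converges at the rate $n^{-1/3}$ (Kim and Pollard (1990) (KP90), Davies (1990)). The standard reason for preferring the LTS, S-estimators (Rousseeuw and Yohai (1984)) or MM-estimators (Yohai (1987)) is their rate $n^{-1/2}$. For the LTS see Rousseeuw and Leroy (1987) (RL87), V\'{\i}\v{s}ek (2006) and \v{C}\'{\i}\v{z}ek (2006). For S- and MM-estimators see Fasano et al.\ (2012).

Our starting point is Zuo (2022) (Z22), who studies the LTS through a population objective function and empirical processes. That article assumes $E|x|^2<\infty$ for asymptotic normality and notes that the influence function is unbounded in $x$. For inference it turns to unimodal elliptical distributions, and it proposes a bootstrap region intended to need no distributional assumptions.

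A moment condition on $x$ restricts the remote points that the LTS was designed to resist. Is the root-$n$ rate itself robust to such points? When the errors are independent of the carriers, heavy tailed carriers make M-estimators converge \emph{faster} (Davis, Knight and Liu (1992), Davis and Wu (1997)). On the other hand, high breakdown estimators have low efficiency at specially chosen designs (Stefanski (1991)), and S-functionals are only H\"older continuous of order $1/2$ (Davies (1993)). We know of no earlier rate or limit law for the LTS when $x$ and $y$ jointly have very heavy tails.

The answer is negative. Consider
\begin{equation}\label{mix}
P_{\ep,\kappa}=(1-\ep)\,N(0,I_p)+\ep\,t_\kappa,\qquad 0<\ep\le1,
\end{equation}
where $t_\kappa$ is the spherical $p$-variate $t$ law with $\kappa>0$ degrees of freedom. This contamination causes no bias. Yet, however small $\ep$ is, the error of the LTS has exact order
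\begin{equation}\label{phase}
n^{-1/2}\quad(\kappa>1),\qquad (\log n/n)^{1/2}\quad(\kappa=1),\qquad n^{-1/(3-\kappa)}\quad(0<\kappa<1).
\end{equation}
So every exponent strictly between $1/3$ and $1/2$ occurs in every contamination neighborhood of the normal law.

The mechanism is simple. A point at distance $R$ falls into the retained strip with probability of order $1/R$, and then has a lever arm $R$. It therefore contributes about $R$ to the variance of the score. It contributes almost nothing to the curvature, because its position across the strip is nearly uniform.

The contributions of this article are the following.
\begin{itemize}
\item[(a)] A rate bound without moment conditions, when the population LTS is nondegenerate and remote points have diffuse directions (Theorem \ref{rate}).
\item[(b)] The exact rate and limit law when, in addition, the density varies regularly and the mean is infinite (Theorem \ref{limit}).
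\item[(c)] A necessary and sufficient condition for root-$n$ consistency at bounded unimodal elliptical densities, for the LTS and for S- and MM-estimators with smooth losses (Theorems \ref{ell} and \ref{SMM}).
\item[(d)] A proof that, at $P_{\ep,\kappa}$ with $\kappa\le1$, no function of the residuals has a finer order of resolution than the LTS objective when the true slope is compared with another (Theorem \ref{barrier}).
\item[(e)] Inconsistency of the bootstrap in the setting of (b) when $\kappa<1$ (Theorem \ref{boot}).
\end{itemize}
The proofs of (a) and (b) follow the scheme of KP90. The necessity in (c) uses rotation invariance, and (d) uses a decomposition of the joint law of two residuals into short cycles.

Section \ref{S2} gives the assumptions and the properties of the objective function. Section \ref{S3} treats rates and limit laws, Section \ref{S4} general residual criteria, and Section \ref{S5} inference. Section \ref{S6} concludes. Proofs are in the Appendix.

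\section{Definition and properties of the LTS}\label{S2}

\subsection{Definition}

Let $P$ be the law of $z$ and $P_n$ the empirical law. Put $r(\beta)=y-w^\top\beta$ and
\[
F(\beta,t)=P(|r(\beta)|\le t),\qquad F_n(\beta,t)=P_n(|r(\beta)|\le t),\qquad \alpha_n=h/n.
\]
When $z$ has a density, the population objective of Z22 and the sample objective can be written as
\begin{equation}\label{obj}
O(\beta)=\int_0^\infty 2t\,\{\alpha-F(\beta,t)\}_+\,dt,\qquad
O^n(\beta)=\int_0^\infty 2t\,\{\alpha_n-F_n(\beta,t)\}_+\,dt .
\end{equation}
No regression model is assumed. We call the population LTS \emph{unique and nondegenerate} if the following holds.

\head{(A1)} The vector $z$ has a density $g$. The function $O$ has a unique minimizer $\beta_{lts}$, and
$O(\beta_{lts}+\beta)=O(\beta_{lts})+\frac12\beta^\top A\beta+o(|\beta|^2)$
with $A$ positive definite. There is $q>0$ with $F(\beta_{lts},q)=\alpha$ such that, near $(\beta_{lts},q)$, $F$ is continuously differentiable and $\partial F/\partial t>0$.

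\medskip
By regression equivariance we may replace $y$ by $r(\beta_{lts})$. \emph{From now on $\beta_{lts}=0$.} The other two assumptions concern remote points. Let $\Pi(t)=P(|z|>t)$.

\head{(A2)} There are $T_0,C_0<\infty$ such that, given $|z|=t\ge T_0$, the direction $z/|z|$ has a density on the unit sphere $S^{p-1}$ bounded by $C_0$.

\head{(A3)} $\Pi$ varies regularly with index $-\kappa$, where $0<\kappa\le1$, and $E|z|=\infty$. As $t\to\infty$, $t^pg(t\theta)/\Pi(t)\to H(\theta)$ uniformly on $S^{p-1}$, where $H$ is continuous and positive.

\medskip
Clearly (A3) implies (A2). Define $\ell$, and the rate $\delta_n>0$, by
\begin{equation}\label{dn}
\ell(t)=E\min(|z|,t)=\int_0^t\Pi(s)\,ds,\qquad n\delta_n^2=\ell(1/\delta_n).
\end{equation}
The function $\ell$ is concave and nondecreasing, with $\ell(t)\le t$ and $\ell(t)=o(t)$ at infinity. Hence $\delta_n$ is well defined, $\delta_n\le 1$, $\delta_n=o(n^{-1/3})$, and $n\delta_n^2\to E|z|\in(0,\infty]$. At $P_{\ep,\kappa}$, $\delta_n$ has the order shown in (\ref{phase}).

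Finally put
\[
\rho(t)=\min(t^2,q^2),\qquad \psi=\rho',\qquad f_\beta(z)=\rho(y-w^\top\beta)-\rho(y).
\]

\subsection{Properties in the empirical case}

\begin{lemma}\label{expand}
Assume (A1). Then $\hb\to0$ in probability. For any $\eta_n\to0$, uniformly over $|\beta|\le\eta_n$,
\begin{equation}\label{exp}
O^n(\beta)-O^n(0)=\tfrac12\beta^\top A\beta+(P_n-P)f_\beta+o_p(|\beta|^2)+O_p(n^{-1}+n^{-1/2}|\beta|).
\end{equation}
\end{lemma}
\noindent\textbf{Proof:} See the Appendix.\hfill$\square$

\subsection{Properties in the population case}

The size of the random term in (\ref{exp}) is governed by $\ell$. Let
\[
k(t)=t^{-2}\int_\R\{\rho(s+t)-\rho(s)\}^2ds\quad(t>0),\qquad k(0)=\int_\R\psi^2(s)\,ds.
\]
Put $c_1=k(0)$ and $c_\kappa=(1-\kappa)\int_0^\infty k(t)t^{-\kappa}dt$ for $\kappa<1$. Under (A3) define
\begin{equation}\label{gamma}
\gamma(u)=c_\kappa\int_{S^{p-2}}|\omega^\top u|^{1+\kappa}H(\omega,0)\,d\omega,\qquad u\in\R^{p-1},
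\end{equation}
where $d\omega$ is surface measure (counting measure if $p=2$). We split $v\in\R^p$ into an intercept and a slope part, $v=(v_0,u)$.

\begin{lemma}\label{incr}
(i) Assume (A2), and let $0<\delta\le2$. The functions $f_\beta$, $|\beta|\le\delta$, have an envelope $G_\delta\le C\min\{\delta(1+|z|),1\}$ with
\[
PG_\delta\le C\delta,\qquad E\big[G_\delta^2\,\big|\,|z|\big]\le C\delta^2\{1+\min(|z|,1/\delta)\}.
\]
In particular $PG_\delta^2\le C\delta^2\ell(1/\delta)$.

(ii) Assume (A3). As $\delta\to0$, uniformly for $v,v'$ in bounded sets,
\[
\frac{P(f_{\delta v}-f_{\delta v'})^2}{\delta^2\ell(1/\delta)}\to\gamma(u-u').
\]
\end{lemma}
\noindent\textbf{Proof:} See the Appendix.\hfill$\square$

\medskip
Call $P$ \emph{unimodal elliptical} if its density is a bounded nonincreasing function of $(z-\mu)^\top\Sigma^{-1}(z-\mu)$ for some $\mu$ and some positive definite $\Sigma$. As in Section 4 of Z22, equivariance allows us to take $\mu=0$ and $\Sigma=I_p$, and we always do so. Let $g_1$ be the density of $y$, and put $O_0=E[y^2\one(|y|\le q)]$.

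\begin{lemma}\label{ellem}
Every unimodal elliptical law satisfies (A1) and (A2), with $\beta_{lts}=0$ and
\[
A=2\diag\big(\alpha-2qg_1(q),\ O_0I_{p-1}\big).
\]
Moreover $Pf_\beta=\frac12\beta^\top A\beta+o(|\beta|^2)$.
\end{lemma}
\noindent\textbf{Proof:} See the Appendix.\hfill$\square$

\head{Remarks 2.1}

(a) Lemma 2.2 of Z22 gives the Hessian as $2E[ww^\top\one(|y|\le q)]$. This omits the effect of the moving boundary of the strip, and we do not use it. The difference is essential here. At a spherical law with infinite mean that matrix has infinite entries, whereas $A$ is finite.

(b) The laws $P_{\ep,\kappa}$ are unimodal elliptical and satisfy (A3) when $\kappa\le1$.

(c) Symmetry is not needed for (A1) and (A3). Mix any nonsingular normal law with a fraction $\ep$ of a $t_\kappa$ law, $\kappa\le1$, with arbitrary center and nonsingular scatter. Then $O$ is smooth in $(\beta,\ep)$, and $F$ is within $\ep$ of its value at $\ep=0$. The consistency argument for Lemma \ref{expand} places all minimizers near the minimizer for $\ep=0$, where the Hessian is positive definite. So (A1) holds for small $\ep$, and (A3) follows from the form of the $t$ density.

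\section{Asymptotic properties}\label{S3}

\subsection{Rate of convergence and limit law}

\begin{theorem}\label{rate}
Assume (A1) and (A2). Then $\hb=O_p(\delta_n)$. In particular $\hb=o_p(n^{-1/3})$, and $\hb=O_p(n^{-1/2})$ if $E|z|<\infty$.
\end{theorem}
\noindent\textbf{Proof:} See the Appendix.\hfill$\square$

\medskip
Let $B$ be the continuous centered Gaussian field on $\R^{p-1}$ with $B(0)=0$ and
\[
E\{B(u)-B(u')\}^2=\gamma(u-u').
\]
This is a fractional Brownian field with Hurst index $(1+\kappa)/2$. It is isotropic when $P$ is spherical.

\begin{theorem}\label{limit}
Assume (A1) and (A3). Then
\[
\delta_n^{-1}\hb\tod V:=\arg\min_{v=(v_0,u)}\big\{\tfrac12v^\top Av+B(u)\big\}.
\]
The minimizer $V$ is almost surely unique and is symmetric about $0$. Its slope part is almost surely nonzero, so the rate is exact. If $\kappa=1$, $V$ is normal. If $\kappa<1$, then $\Pr(|V|>t)\le C\exp(-ct^{3-\kappa})$ for some $c,C>0$, and $V$ is not normal.
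\end{theorem}
\noindent\textbf{Proof:} Lemma \ref{incr}(ii) identifies the limit of the random term in (\ref{exp}). See the Appendix.\hfill$\square$

\subsection{Root-$n$ consistency at elliptical distributions}

The next theorem needs no regularity of the tails.

\begin{theorem}\label{ell}
Let $P$ be unimodal elliptical.
\begin{itemize}
\item[(i)] If $E|z|<\infty$, then
\[
\sqrt n\,\hb\tod N\left(0,\ \diag\Big(\frac{O_0}{\{\alpha-2qg_1(q)\}^2},\ \frac{E[x_1^2y^2\one(|y|\le q)]}{O_0^2}\,I_{p-1}\Big)\right),
\]
where $x_1$ is the first coordinate of $x$.
\item[(ii)] If $E|z|=\infty$, then $\sqrt n\,|\hb|\to\infty$ in probability.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:} See the Appendix.\hfill$\square$

\medskip
Smoothing the loss does not help. Call $\rho_0$ a \emph{smooth loss} if it is even, twice continuously differentiable, zero at $0$, strictly increasing on $[0,1]$ and constant on $[1,\infty)$. Tukey's biweight is an example.

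\begin{theorem}\label{SMM}
Let $P$ be unimodal elliptical and $\rho_0$ a smooth loss. Let $s_n=s+O_p(n^{-1/2})$ with $s>0$, and let $\widetilde\beta_n$ minimize $\sum_i\rho_0(r_i(\beta)/s_n)$. Redefine
\[
\rho=\rho_0(\cdot/s),\qquad \psi=\rho',\qquad A=\diag\big(E\psi'(y),\,E[y\psi(y)]I_{p-1}\big).
\]
Then Theorems \ref{rate} and \ref{ell}(ii) hold for $\widetilde\beta_n$, and so does Theorem \ref{limit} under (A3). This covers S-estimators, and MM-estimators with an S-scale, built from smooth losses.
\end{theorem}
\noindent\textbf{Proof:} See the Appendix.\hfill$\square$

\head{Remarks 3.1}

(a) At the spherical Cauchy law with $\alpha=1/2$ we have $q=1$, $c_1=8/3$ and $2O_0=(4-\pi)/\pi$. The limit variance of a slope depends only on a bivariate marginal, for which $H=1/(2\pi)$ and $\ell(t)\sim\log t$. Hence the LTS slope $\widehat b_n$ satisfies
\[
\sqrt{n/\log n}\ \widehat b_n\tod N\Big(0,\ \frac{4\pi}{3(4-\pi)^2}\,I_{p-1}\Big).
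\]

(b) At the normal law, Theorem \ref{ell}(i) gives the covariance $O_0^{-1}I_p$. This is the familiar efficiency of $7.1\%$ for $\alpha=1/2$ (RL87). Theorem 4.2 of Z22 gives a different value, for the reason in Remarks 2.1(a).

(c) The slow rates are not forced by the estimation problem. The $t$-functionals of location and scatter are asymptotically normal at every law with a density (Dudley, Sidenko and Wang (2009)). At an elliptical law they yield a root-$n$ consistent estimator of $\beta_{lts}$.

(d) The minimizer of a fractional Brownian motion plus a parabola also appears in McKeague and Sen (2010), where the covariates are themselves fractional Brownian paths. Here the field is generated by the leverage points.

\section{A barrier for residual criteria}\label{S4}

Write $\mathbf r(\beta)=(r_1(\beta),\dots,r_n(\beta))$. A \emph{residual criterion} is a Borel function $\Phi:\R^n\to\R$, and it prefers $\beta$ to $\beta'$ if $\Phi(\mathbf r(\beta))<\Phi(\mathbf r(\beta'))$. The objectives of least squares, least absolute deviations, LMS, LTS, S- and $\tau$-estimators are examples. We assume no continuity, monotonicity or symmetry of $\Phi$. It may be chosen with knowledge of $P$ and of the two fits being compared.

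\begin{theorem}\label{barrier}
Let $P=P_{\ep,\kappa}$ with $0<\kappa\le1$.
\begin{itemize}
\item[(i)] There is $C=C(\ep,\kappa,p)$ such that for every $n$, every residual criterion $\Phi$ and every $\beta=(0,b)$,
\[
\Pr\big\{\Phi(\mathbf r(0))<\Phi(\mathbf r(\beta))\big\}\le\frac56+C\,\frac{|b|}{\delta_n}.
\]
\item[(ii)] For the LTS criterion this probability tends to $1$ if $b=b_n\to0$ and $|b_n|/\delta_n\to\infty$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof:} We construct a closed cycle of six random vectors in which each consecutive pair has nearly the law of $(\mathbf r(0),\mathbf r(\beta))$. No function can increase at all six steps. See the Appendix.\hfill$\square$

\head{Remarks 4.1}

(a) Let $n^{-1/2}\ll|b|\ll\delta_n$. The squared Hellinger distance between $g(x,y)$ and $g(x,y-x^\top b)$ is at least $c|b|^2$ for small $b$, by Fatou's lemma. So the likelihood ratio, which uses the carriers, selects the true fit with probability tending to one. Every residual criterion fails to prefer it with probability at least $1/6-o(1)$.

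(b) Bounding probabilities around a cycle is an old device; see Steinhaus and Trybu\l a (1959). Our construction of the cycle is related to the couplings of three heavy tailed variables in Simons (1977) and Puccetti et al.\ (2019).

\section{Inference procedures}\label{S5}

\head{(i) Regions of root-$n$ size.} Let $P$ be unimodal elliptical with infinite mean. By Theorem \ref{ell}(ii), any region within distance $O_p(n^{-1/2})$ of $\hb$ has coverage tending to zero.

\head{(ii) The bootstrap.} Let $\hb^*$ be the LTS of $n$ points drawn with replacement from the sample.

\begin{theorem}\label{boot}
Assume (A1) and (A3). Unconditionally, $\delta_n^{-1}\hb^*\tod 2^{1/(3-\kappa)}V$. If $\kappa<1$, the conditional law of $\delta_n^{-1}(\hb^*-\hb)$ does not converge in probability to the law of $V$.
\end{theorem}
\noindent\textbf{Proof:} The last step is the variance comparison that Kosorok (2008) used for the Grenander estimator. See the Appendix.\hfill$\square$

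\medskip
The usual justification of the bootstrap region in Z22 therefore does need a condition on the tails.

\head{(iii) Sample splitting.} At an elliptical law the LTS, with ties broken at random, is symmetric about $\beta_{lts}$. The range of the estimates of a coefficient from $m$ disjoint subsamples then covers it with probability at least $1-2^{1-m}$ (Kuchibhotla, Balakrishnan and Wasserman (2024)). For fixed $m$, equal subsamples and unimodal elliptical $P$, Theorem \ref{rate} shows that this interval has length $O_p(\delta_n)$. No knowledge of the tails is needed.

\section{Concluding remarks}\label{S6}

Trimming prevents remote points from carrying the LTS to infinity, but it does not protect the rate of convergence. At unimodal elliptical laws the root-$n$ rate holds exactly when the mean is finite, and the exponent can otherwise be arbitrarily close to $1/3$. Theorems \ref{SMM} and \ref{barrier} indicate that a remedy should use the carriers as well as the residuals.

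Three questions are left open. Theorem \ref{barrier} concerns the comparison of two fits, and for minimizers over all of $\R^p$ we have proved the slow rate only for the estimators of Section \ref{S3}. For infinite mean without (A3), we have not determined the exact rate. Finally, we have not computed the limiting coverage of the bootstrap region.

\section*{Appendix: Proofs}

We use three standard results; VW96 stands for van der Vaart and Wellner (1996). Constants $c,C$ may change from line to line.

\head{(E1)} For a pointwise measurable VC-subgraph class with envelope $G$,
\[
E\sup_f|(P_n-P)f|\le C(PG^2/n)^{1/2},\qquad E\sup_{f,f'}|(P_n-P)(f-f')^2|\le C(PG^4/n)^{1/2},
\]
where $C$ depends only on the VC index (VW96, Theorems 2.6.7, 2.10.20 and 2.14.1).

\head{(E2)} Let $\{\bar f_{n,v}:|v|\le K\}$ be such classes, with bounded VC index, envelopes $\bar G_n$ and $\bar f_{n,0}=0$. Let $Q_n$ be laws with $Q_n\bar G_n^2=O(1)$, $Q_n\bar G_n^2\one(\bar G_n>\eta\sqrt n)\to0$ for all $\eta>0$, and $Q_n\bar f_{n,v}\to0$. Suppose that $Q_n(\bar f_{n,v}-\bar f_{n,v'})^2$ converges uniformly to a continuous function $\Gamma(v,v')$. Then the empirical process of $n$ observations from $Q_n$ converges weakly, in the uniform norm, to a continuous centered Gaussian process that vanishes at $0$ and has increment variances $\Gamma$ (VW96, Theorems 2.11.1 and 2.11.22).

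\head{(E3)} Suppose that $Z_n$ converges weakly to $Z$ uniformly on compact sets, and that $Z$ is continuous with a unique minimizer. Then any tight sequence of minimizers of $Z_n$ converges in law to that minimizer (VW96, Theorem 3.2.2). A continuous Gaussian process on a Euclidean space whose increments all have positive variance has almost surely at most one minimizer (KP90, Lemma 2.6).

\medskip
The class $\{f_\beta\}$ is VC-subgraph, since $f_\beta$ is a monotone function of $|r(\beta)|$ minus a fixed function (VW96, Lemmas 2.6.15 and 2.6.18). The strips $\{|r(\beta)|\le t\}$ form a VC class, so
\[
D_n:=|\alpha_n-\alpha|+\sup_{\beta,t}|F_n(\beta,t)-F(\beta,t)|=O_p(n^{-1/2}).
\]

\head{Proof of Lemma \ref{expand}.}
Hyperplanes are $P$-null. Hence $F$ is continuous, and $F(\beta,T)\to0$ as $|\beta|\to\infty$ for each $T$. Choose $T$ with $\alpha T^2/2>O(0)+1$. By (\ref{obj}), $O^n\ge\alpha T^2/2$ outside a fixed compact set once $D_n\le\alpha/4$. On a compact set, and for small $D_n$, both integrands in (\ref{obj}) vanish beyond a fixed $t$. So there $O$ is continuous and $|O^n-O|\le CD_n$. Consistency follows from the uniqueness of the minimizer.

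Since $F_n(\beta,\cdot)$ is nondecreasing, $O^n(\beta)=\max_{s\ge0}\int_0^s2t\{\alpha_n-F_n(\beta,t)\}dt$. Splitting the integral at $q$ gives
\begin{equation}\label{dual}
\begin{split}
O^n(\beta)&=P_n\rho(r(\beta))-(1-\alpha_n)q^2+\Lambda_n(\beta),\\
\Lambda_n(\beta)&=\max_{s\ge0}\int_q^s2t\{\alpha_n-F_n(\beta,t)\}\,dt .
\end{split}
\end{equation}
The same identity holds for $O$, with $P,\alpha,F$ and a function $\Lambda$. By (A1), for small $|\beta|$ and $D_n$, both integrands change sign within $C(|\beta|+D_n)$ of $q$. Both maxima are attained there, so $|\Lambda_n(\beta)-\Lambda(\beta)|\le CD_n(|\beta|+D_n)$. Therefore
\[
\big|O^n(\beta)-O^n(0)-\{O(\beta)-O(0)\}-(P_n-P)f_\beta\big|\le CD_n(|\beta|+D_n),
\]
and (\ref{exp}) follows from (A1).\hfill$\square$

\head{Proof of Lemma \ref{incr}.}
(i) The function $\rho$ is Lipschitz and is constant outside $[-q,q]$. So we may take
\[
G_\delta=C\min\{\delta(1+|z|),1\}\,\one\big(|y|\le q+\delta(1+|z|)\big).
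\]
Condition on $|z|=t$. If $t\le\max(T_0,1)$, then $G_\delta\le C\delta$. For larger $t$ the indicator confines $z/|z|$ to a band of width $O(\delta+1/t)$ about a great sphere. By (A2) this band has probability at most $C(\delta+1/t)$. For $t\le1/\delta$ we thus have $G_\delta\le C\delta t$ on an event of probability at most $C/t$. For $t>1/\delta$ we have $G_\delta\le C$ on an event of probability at most $C\delta$. The bounds follow.

(ii) Removing the intercepts changes the functions by $O(\delta)$ uniformly. For fixed $T$, the region $|x|\le T$ contributes $O(\delta^2)$. Both effects are negligible, since $\ell(1/\delta)\to\infty$.

For $|u|,|u'|\le K$, the function $\{\rho(y-\delta x^\top u)-\rho(y-\delta x^\top u')\}^2$ vanishes unless $|y|\le q+K\delta|x|$. Let $\eta>0$. If $T$ is large and $\delta$ is small, then at such points with $|x|>T$, (A3) shows that $g(x,y)$ lies within a factor $1\pm\eta$ of $|x|^{-p}\Pi(|x|)H(x/|x|,0)$. Integrate over $y$ and use polar coordinates for $x$. Up to the factor $1\pm\eta$ and a term $O(\delta^2)$, we obtain
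\[
\int_{S^{p-2}}I\big(\delta|\omega^\top(u-u')|\big)H(\omega,0)\,d\omega,\qquad
I(\delta)=\delta^2\int_0^\infty k(\delta t)\Pi(t)\,dt .
\]
Now $I(\delta)=\delta^2\ell(1/\delta)\int k\,dL_\delta$, where $L_\delta(s)=\ell(s/\delta)/\ell(1/\delta)$. By Karamata's theorem $L_\delta(s)\to s^{1-\kappa}$ for $s>0$. For $\kappa=1$ the limit is a unit mass at $0$. By concavity $L_\delta'\le1$ on $(1,\infty)$. The function $k$ is continuous on $[0,\infty)$ and is $O(s^{-2})$ at infinity. Hence $I(\delta)\sim c_\kappa\delta^2\ell(1/\delta)$.

The function $\delta^2\ell(1/\delta)$ is increasing and varies regularly at $0$ with index $1+\kappa$. So $I(c\delta)/\{\delta^2\ell(1/\delta)\}\to c_\kappa c^{1+\kappa}$ uniformly for bounded $c\ge0$. Letting $\eta\to0$ completes the proof.\hfill$\square$

\head{Proof of Lemma \ref{ellem}.}
The direction of $z$ is uniform and independent of $|z|$, so (A2) holds.

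The law $P$ is a mixture of uniform laws on centered balls. The ball of radius $R$ has a marginal density proportional to $(R^2-t^2)_+^{(p-1)/2}$, and $g_1(0)<\infty$ because $g$ is bounded. Thus $g_1$ is even, continuous, and strictly decreasing on $\{t\ge0:g_1(t)>0\}$. In particular $g_1(q)>0$ and $\alpha>2qg_1(q)$.

For $\beta=(a,b)$ put $\lambda=(1+|b|^2)^{1/2}$. Then $r(\beta)$ has the law of $\lambda y-a$, so
\[
F(\beta,t)=\int_{(a-t)/\lambda}^{(a+t)/\lambda}g_1(s)\,ds .
\]
Hence $F(\beta,t)\le F(0,t)$, with strict inequality for $\beta\ne0$ and small $t>0$. By (\ref{obj}), $0$ is the unique minimizer of $O$. Also $F$ is continuously differentiable and even in $\beta$, so
\begin{equation}\label{flat}
F(\beta,t)-F(0,t)=o(|\beta|)\quad\text{uniformly for $t$ near $q$.}
\end{equation}
It follows that $\Lambda(\beta)=o(|\beta|^2)$, that is, $O(\beta)-O(0)=Pf_\beta+o(|\beta|^2)$.

By dominated convergence, $E\rho(\lambda y)-E\rho(y)=(\lambda-1)\{E[y\psi(y)]+o(1)\}$, and $E[y\psi(y)]=2O_0$. The map $a\mapsto E\rho(\lambda y-a)$ is even. Its second derivative is $\int\lambda^{-1}g_1((t+a)/\lambda)\,d\psi(t)$. This is continuous in $(a,\lambda)$ and equals $2\alpha-4qg_1(q)$ at $(0,1)$. Adding the two expansions gives the claim.\hfill$\square$

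\head{Proof of Theorem \ref{rate}.}
For $\delta_n\le\delta\le2$, (E1) and Lemma \ref{incr}(i) give
\[
E\sup_{|\beta|\le\delta}|(P_n-P)f_\beta|\le C\delta\{\ell(1/\delta)/n\}^{1/2}\le C\delta\delta_n .
\]
Summing over the shells $2^jK\delta_n\le|\beta|\le2^{j+1}K\delta_n$, $j\ge0$, we get for $K\ge1$
\begin{equation}\label{peel}
E\sup_{K\delta_n\le|\beta|\le1}|\beta|^{-2}|(P_n-P)f_\beta|\le C/K .
\end{equation}
Let $\eta_n\to0$, and recall that $n^{-1/2}=O(\delta_n)$. By (\ref{exp}) and (\ref{peel}),
\begin{equation}\label{sep}
\lim_{K\to\infty}\liminf_n\Pr\big\{O^n(\beta)>O^n(0)\text{ whenever }K\delta_n\le|\beta|\le\eta_n\big\}=1 .
\end{equation}
By consistency we can choose $\eta_n$ with $\Pr(|\hb|>\eta_n)\to0$. Since $O^n(\hb)\le O^n(0)$, the result follows.\hfill$\square$

\head{Proof of Theorem \ref{limit}.}
Here $n\delta_n^2\to\infty$ and $n\delta_n^4=\delta_n^2\ell(1/\delta_n)$. Fix $K\ge1$ and put
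\[
\bar f_{n,v}=\frac{f_{\delta_nv}}{\sqrt n\,\delta_n^2},\qquad \bar G_n=\frac{G_{K\delta_n}}{\sqrt n\,\delta_n^2}.
\]
By Lemma \ref{incr}(i), $P\bar G_n^2=O(1)$, $P\bar G_n\to0$ and $\sup_z\bar G_n=o(\sqrt n)$. Lemma \ref{incr}(ii) gives the remaining condition of (E2). Hence $W_n(v):=\delta_n^{-2}(P_n-P)f_{\delta_nv}$ converges weakly to $B(u)$, uniformly on compact sets. By (\ref{exp}), $\delta_n^{-2}\{O^n(\delta_nv)-O^n(0)\}$ converges in the same sense to $Z(v)=\frac12v^\top Av+B(u)$.

The field $B(t\,\cdot)$ has the law of $t^{(1+\kappa)/2}B$. By Borell's inequality, for each $\eta>0$,
\begin{equation}\label{borell}
\Pr\Big\{\sup_{|u|\le2t}|B(u)|\ge\eta t^2\Big\}\le C_\eta\exp(-c_\eta t^{3-\kappa}).
\end{equation}
Summing over dyadic $t$ shows that $Z(v)\to\infty$ almost surely as $|v|\to\infty$. It also gives the stated tail bound for any minimizer, since $Z(0)=0$. Minimizing over $v_0$ makes $v_0$ a linear function of $u$ and leaves a positive definite quadratic form in $u$ plus $B(u)$. As $\gamma(u)>0$ for $u\ne0$, the minimizer is unique by (E3). Theorem \ref{rate} and (E3) give the convergence. Symmetry holds because $B(-\,\cdot)$ has the law of $B$.

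Let $B_1$ be the restriction of $B$ to the first axis. If the slope part of $V$ is zero, then $V=0$, and so $B_1(t)\ge-Ct^2$ for all $t\in\R$. By self-similarity the probability of the last event does not depend on $C>0$. It therefore equals $\Pr\{B_1\ge0\text{ on }\R\}$. The events $\{B_1\ge B_1(j)\text{ on }\R\}$, $j\in\mathbb Z$, have equal probabilities, because $B_1$ has stationary increments. They are almost surely disjoint, so each is null. Thus the slope part of $V$ is almost surely nonzero.

If $\kappa=1$, then $\gamma$ is a quadratic form, $B$ is linear and $V$ is normal. If $\kappa<1$, a symmetric normal vector with the stated tails would be zero almost surely, which has been excluded.\hfill$\square$

\head{Proof of Theorem \ref{ell}.}
(i) Let $|\beta|\le K/\sqrt n$. The maxima defining $\Lambda_n(\beta)$ and $\Lambda_n(0)$ are attained within $O_p(n^{-1/2})$ of $q$. There $F_n(\beta,t)-F_n(0,t)=o_p(n^{-1/2})$ uniformly, by (\ref{flat}) and the asymptotic equicontinuity of the empirical process on strips. So $\Lambda_n(\beta)-\Lambda_n(0)=o_p(1/n)$. Put $\bar f_{n,v}=\sqrt n f_{v/\sqrt n}$. By (\ref{dual}) and Lemma \ref{ellem}, uniformly for $|v|\le K$,
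\[
n\{O^n(v/\sqrt n)-O^n(0)\}=\tfrac12v^\top Av+\sqrt n(P_n-P)\bar f_{n,v}+o_p(1).
\]
The envelopes $\bar G_n=\sqrt n\,G_{K/\sqrt n}$ satisfy $\bar G_n\le C(1+|z|)$ and $E[\bar G_n^2\mid|z|]\le C(1+|z|)$. Since $E|z|<\infty$, their squares are uniformly integrable. If $v_n\to v$, then $\bar f_{n,v_n}\to-\psi(y)w^\top v$ almost surely, and hence in $L^2(P)$. The limit has mean zero. By (E2) the process above converges to $\frac12v^\top Av-v^\top\zeta$, with $\zeta\sim N(0,E[\psi^2(y)ww^\top])$. By Theorem \ref{rate} and (E3), $\sqrt n\hb\tod A^{-1}\zeta$. Sign symmetries make the covariance diagonal, with the stated entries.

\smallskip
(ii) Suppose the claim is false. Then there are $K\ge1$ and $\eta>0$ with $\Pr(\sqrt n|\hb|\le K)\ge2\eta$ along a subsequence, to which we restrict $n$. Fix an integer $N\ge2/\eta$.

\emph{Step 1: two local minima must often be close in value.} For $j\in\mathbb Z$ let $\phi_j=4Kj/\sqrt n$ and $\theta_j=(-\sin\phi_j,0,\dots,0,\cos\phi_j)^\top$. Define
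\[
\mathcal C_j=\{(a,\theta)\in\R\times S^{p-1}:|a|\le K/\sqrt n,\ |\theta-\theta_j|\le K/\sqrt n\},\qquad
m_j=\min_{\mathcal C_j}\sum_{l=1}^n\rho(\theta^\top z_l-a).
\]
By rotation invariance the sequence $(m_j)$ is stationary.

Identify $\beta=(a,b)$ with $(a,\theta)$, where $\theta=(-b^\top,1)^\top/\lambda$ and $\lambda=(1+|b|^2)^{1/2}$. Then $r(\beta)=\lambda\theta^\top z-a$. For large $n$ the cells $\mathcal C_j$, $|j|\le N$, become sets $\mathcal V_j$ of vectors $v=\sqrt n\beta$, bounded uniformly in $n$. The set $\mathcal V_0$ contains $\{|v|\le K\}$. On $\mathcal V_j$ the first slope coordinate $v_1$ is within $K+o(1)$ of $4Kj$.

Put $S_n(v)=nP_nf_{v/\sqrt n}$ and $m_j'=\min_{\mathcal V_j}S_n$. For $|a|\le1$ we have $|\rho(\lambda t-a)-\rho(t-a)|\le C(\lambda-1)$ uniformly in $t$, and $\lambda-1=O(1/n)$ on the cells. Hence
\begin{equation}\label{mm}
|(m_i-m_j)-(m_i'-m_j')|\le C\qquad(|i|,|j|\le N).
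\end{equation}
By (\ref{exp}) and Lemma \ref{ellem}, $n\{O^n(v/\sqrt n)-O^n(0)\}=S_n(v)+O_p(1)$ uniformly on the cells. So there is $D<\infty$ such that, for large $n$, with probability at least $\eta$ we have $m_0\le m_j+D$ for all $|j|\le N$.

By stationarity, each event $\{m_i\le m_j+D\text{ for all }1\le j\le N\}$, $1\le i\le N$, has probability at least $\eta$. Bonferroni's inequality gives
\begin{equation}\label{bonf}
\sum_{1\le i<j\le N}\Pr(|m_i-m_j|\le D)\ge N\eta-1\ge1 .
\end{equation}

\emph{Step 2: they are rarely close.} We show that $\Pr(|m_i'-m_j'|\le D')\to0$ for $i<j$ and every $D'$. This contradicts (\ref{mm}) and (\ref{bonf}).

Fix $T$. The functions $f_\beta\one(|z|\le T)$ are uniformly Lipschitz in $\beta$ and almost surely differentiable at $0$. Their empirical process is therefore asymptotically linear in $v$ (van der Vaart (1998), Lemma 19.31). Since $E[\psi(y)w\one(|z|\le T)]=0$, we obtain, uniformly on the cells,
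\[
S_n(v)=Y_n(v)-v^\top\zeta_n+o_p(1),\qquad \zeta_n=n^{-1/2}\sum_{l=1}^n\psi(y_l)w_l\one(|z_l|\le T),
\]
where
\[
Y_n(v)=\sum_{l:\,|z_l|>T}f_{v/\sqrt n}(z_l)+nP[f_{v/\sqrt n}\one(|z|\le T)].
\]
Condition on the indices and values of the observations with $|z_l|>T$. This fixes $Y_n$. By the central limit theorem, the conditional law of $\zeta_n$ converges in probability, in the bounded Lipschitz metric, to a centered normal law with independent coordinates. The coordinate paired with $v_1$ has variance $\sigma_T^2=E[x_1^2\psi^2(y)\one(|z|\le T)]$.

Consider
\[
\Delta_n(\zeta)=\min_{\mathcal V_i}\{Y_n(v)-v^\top\zeta\}-\min_{\mathcal V_j}\{Y_n(v)-v^\top\zeta\}.
\]
Its Lipschitz constant is bounded, uniformly in $n$ and $Y_n$. The values of $v_1$ on $\mathcal V_j$ exceed those on $\mathcal V_i$ by at least $1$. So $\Delta_n$ increases at rate at least $1$ in the coordinate of $\zeta$ paired with $v_1$. Applying the convergence to $\min\{1,(D'+2-|\Delta_n|)_+\}$ gives
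\[
\limsup_n\Pr(|m_i'-m_j'|\le D')\le\frac{2(D'+2)}{\sqrt{2\pi}\,\sigma_T}.
\]
Given $|z|=t$, the density of $y$ is $c\,t^{-1}(1-y^2/t^2)^{(p-3)/2}$, and $E[x_1^2\mid y,|z|=t]=(t^2-y^2)/(p-1)$. Hence $E[x_1^2\psi^2(y)\mid|z|=t]\ge ct$ for large $t$. As $E|z|=\infty$, $\sigma_T\to\infty$ when $T\to\infty$, which finishes the proof.\hfill$\square$

\head{Proof of Theorem \ref{SMM}.}
Put $M(\beta,t)=P\rho_0(r(\beta)/t)$ and define $M_n$ likewise with $P_n$. Then
\begin{equation}\label{parts}
M(\beta,t)=\int_0^\infty\{1-F(\beta,\xi)\}\,t^{-1}\rho_0'(\xi/t)\,d\xi,
\end{equation}
and the same holds for $M_n$ with $F_n$. So $\sup|M_n-M|\le CD_n$. By the properties of $F$ found above, $M(\cdot,t)$ is uniquely minimized at $0$ and tends to $\rho_0(1)$ at infinity. It is continuous in $t$, uniformly in $\beta$. Hence $\widetilde\beta_n\to0$ in probability.

By (\ref{parts}), uniformly in $\beta$,
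\[
|(M_n-M)(\beta,s_n)-(M_n-M)(\beta,s)|\le CD_n|s_n-s|=O_p(1/n).
\]
Since $\rho_0'$ has compact support, $M(\beta,t)=E\rho_0((\lambda y-a)/t)$ is twice continuously differentiable. It is even in $\beta$, and its Hessian in $\beta$ at $(0,s)$ is $A$. This matrix is positive definite, because $E\psi'(y)=-\int\psi\,dg_1>0$ and $E[y\psi(y)]>0$. Thus (\ref{exp}) holds with $M_n(\cdot,s_n)$ in place of $O^n$, and $Pf_\beta=O(|\beta|^2)$.

Apart from these facts, the proofs of Lemma \ref{incr} and Theorems \ref{rate}, \ref{limit} and \ref{ell}(ii) use only that $\rho$ is even, Lipschitz, nonconstant, nondecreasing on $[0,\infty)$ and constant outside a compact set. They therefore apply to $\widetilde\beta_n$.

Finally, the S-scale $s_n$ is the smallest $t$ with $\min_\beta M_n(\beta,t)\le c_0$, for a fixed $c_0\in(0,\rho_0(1))$. This minimum is within $CD_n$ of $E\rho_0(y/t)$, whose derivative in $t$ is negative. So $s_n=s+O_p(n^{-1/2})$, where $E\rho_0(y/s)=c_0$. The S-estimator minimizes $M_n(\cdot,s_n)$, and the MM-estimator does so with a second loss.\hfill$\square$

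\head{Proof of Theorem \ref{barrier}.}
Part (ii) follows from (\ref{sep}). For (i) put $\delta=|b|$. Since $\delta_n\le1$, by enlarging $C$ we may assume $0<\delta\le\min(\delta_n,\delta_0)$, where $\delta_0$ is a small constant.

The pair $(x_1,y)$ has density $g_2(x_1^2+y^2)$, where
\[
2\pi g_2(t)=(1-\ep)e^{-t/2}+\ep(1+t/\kappa)^{-1-\kappa/2}.
\]
Thus $g_2(t)\ge c(1+t)^{-1-\kappa/2}$ and $|g_2^{(j)}(t)|\le C(1+t)^{-1-j-\kappa/2}$ for $j=0,1,2$. By sphericity, $(r(0),r(\beta))$ has density
\[
\mu(r,r')=\delta^{-1}g_2\big(r^2+(r-r')^2/\delta^2\big).
\]

\emph{Step 1: the net flow.} View $(r,r')$ as a directed edge with midpoint $m$ and length $s>0$. Upward and downward edges have densities $\mu_\pm(m,s)=\delta^{-1}g_2((m\mp s/2)^2+s^2/\delta^2)$. Put
\[
M=(1+m^2)^{1/2},\qquad t=\frac{s}{\delta M},\qquad \nu=\delta^{-1}\{M(1+t)\}^{-2-\kappa}.
\]
Since $1+(m\mp s/2)^2+s^2/\delta^2\asymp M^2(1+t)^2$, we have $\mu_\pm\asymp\nu$. Also
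\begin{equation}\label{nu}
\nu\,ds\,dm=(1+t)^{-2-\kappa}dt\;M^{-1-\kappa}dm,\qquad\int M^{-1-\kappa}dm<\infty .
\end{equation}
The net upward flow is
\[
J(m,s):=\mu_+-\mu_-=-\frac{ms}{\delta}\int_{-1}^1g_2'\big(m^2+s^2/4+s^2/\delta^2+\xi ms\big)\,d\xi .
\]
The bounds on $g_2'$ and $g_2''$ give
\begin{equation}\label{J}
|J|+M|\partial_mJ|\le CM^{-2-\kappa}(1+t)^{-3-\kappa}=\frac{C\delta\nu}{1+t}.
\end{equation}

\emph{Step 2: triangles.} Define
\[
\tau_0(m,s)=\tfrac12\sum_{j\ge0}4^{-j}J(m,2^{-j}s),\quad\text{so that}\quad 2\tau_0(m,s)-\tfrac12\tau_0(m,s/2)=J(m,s).
\]
Since $\sum_j4^{-j}(1+2^{-j}t)^{-3}\le C(1+t)^{-2}$, (\ref{J}) gives
\begin{equation}\label{tau}
|\tau_0|+M|\partial_m\tau_0|\le CM^{-2-\kappa}(1+t)^{-2}=C\delta(1+t)^\kappa\nu .
\end{equation}
Let $t_*=1/(16\delta)$ if $\kappa<1$ and $t_*=\delta^{-1/2}$ if $\kappa=1$. For small $\delta_0$ we have $1\le t_*\le1/(16\delta)$. Put
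\[
L(t)=\int_0^t(1+\xi)^{-\kappa}d\xi,\qquad L_*=L(t_*),\qquad \chi(t)=\{1-L(t)/L_*\}_+,\qquad \tau=\chi(t)\tau_0 .
\]
Note that $L_*\asymp\ell(1/\delta)$.

Give the triangle $m-s\to m\to m+s\to m-s$ the weight $|\tau(m,s)|\,dm\,ds$, and reverse its orientation when $\tau<0$. Let $\mathcal T(r,r')$ be the total density of the directed edges of these triangles. Its net upward flow on the edge $(m,s)$ is
\[
\widetilde J(m,s)=\tau(m+s/2,s)+\tau(m-s/2,s)-\tfrac12\tau(m,s/2).
\]
In either direction, $\mathcal T$ is at most the sum of the absolute values of these three terms.

As $M$ is $1$-Lipschitz in $m$, all three terms vanish unless $t\le2t_*$. In that case $s\le M/8$. Then $M$ varies by a bounded factor on $[m-s/2,m+s/2]$, and the three arguments of $\chi$ lie in $[t/2,2t]$. By (\ref{tau}), $\mathcal T\le C\delta t_*^\kappa\nu$. Since $\delta t_*^\kappa\to0$ as $\delta\to0$, we have
\begin{equation}\label{dom}
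\mathcal T\le\mu\qquad\text{when $\delta_0$ is small.}
\end{equation}

\emph{Step 3: the triangles carry nearly all the flow.} Let $t\le2t_*$. The three values of $\chi$ differ from $\chi(t)$ by at most $C(1+t)^{1-\kappa}/L_*$. By (\ref{tau}), $\tau_0(m\pm s/2,s)$ differs from $\tau_0(m,s)$ by at most $C(s/M)\delta(1+t)^\kappa\nu$, and $s/M=\delta t$. Hence, for all $t$,
\[
|\widetilde J-\chi(t)J|\le C\nu\big\{\delta(1+t)/L_*+\delta^2(1+t)^{1+\kappa}\big\}\one(t\le2t_*).
\]
Moreover $1-\chi(t)\le t/L_*$, so $\{1-\chi(t)\}|J|\le C\delta\nu/L_*$ by (\ref{J}). Using (\ref{nu}),
\begin{equation}\label{cost}
\iint\frac{(J-\widetilde J)^2}{\nu}\,ds\,dm
\le C\Big\{\frac{\delta^2\{1+L(2t_*)\}}{L_*^2}+\delta^4t_*^{1+\kappa}\Big\}
\le\frac{C\delta^2}{\ell(1/\delta)} .
\end{equation}

\emph{Step 4: the cycle.} Let $\mathcal S(r,r')$ be the average of $(\mu-\mathcal T)(r,r')$ and $(\mu-\mathcal T)(r',r)$. It is symmetric, and it is nonnegative by (\ref{dom}). So $Q=\mathcal T+\mathcal S$ is a probability density, and $|Q-\mu|=|J-\widetilde J|/2$. By (\ref{cost}) and $\delta\le\delta_n$,
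\[
n\iint\frac{(Q-\mu)^2}{\mu}\le\frac{Cn\delta^2}{\ell(1/\delta_n)}=C(\delta/\delta_n)^2 .
\]
The left side bounds the Kullback--Leibler divergence of $Q^{\otimes n}$ from $\mu^{\otimes n}$. By Pinsker's inequality their total variation distance is at most $C\delta/\delta_n$.

Construct a random sequence as follows. With probability $\iint\mathcal T$, draw an oriented triangle with density proportional to $|\tau|$, start at a uniformly chosen vertex and keep going around it. Otherwise, draw a pair with density proportional to $\mathcal S$ and alternate between its two entries. The sequence repeats after six steps, and every consecutive pair has density $Q$.

Taking $n$ independent copies gives vectors $\mathbf R_1,\dots,\mathbf R_6,\mathbf R_7=\mathbf R_1$ in $\R^n$, with each $(\mathbf R_j,\mathbf R_{j+1})$ of law $Q^{\otimes n}$. At most five of the six inequalities $\Phi(\mathbf R_j)<\Phi(\mathbf R_{j+1})$ can hold. Hence
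\[
Q^{\otimes n}\{\Phi(\mathbf r)<\Phi(\mathbf r')\}\le5/6 .
\]
Together with the total variation bound, this proves (i).\hfill$\square$

\head{Proof of Theorem \ref{boot}.}
Let $P_n^*$ be the bootstrap empirical law. Apply (E1) to $P_n^*-P_n$ given the sample, and then use Jensen's inequality. This shows that the bound on $D_n$ and (\ref{peel}) hold with $P_n^*$ in place of $P_n$. The proofs of Lemma \ref{expand} and Theorem \ref{rate} use nothing else about $P_n$. So (\ref{exp}) holds for the bootstrap objective with $P_n^*-P$, and $\hb^*=O_p(\delta_n)$.

Take $\bar f_{n,v}$ and $\bar G_n$ as in the proof of Theorem \ref{limit}. Then $P\bar G_n^4/n\to0$ and $P\bar G_n\to0$. By (E1), the three quantities
\[
\sup_{v,v'}|(P_n-P)(\bar f_{n,v}-\bar f_{n,v'})^2|,\qquad (P_n-P)\bar G_n^2,\qquad P_n\bar G_n
\]
tend to zero in probability. Every subsequence therefore has a further subsequence along which (E2) applies almost surely with $Q_n=P_n$. So the conditional law of $W_n^*(v)=\delta_n^{-2}(P_n^*-P_n)f_{\delta_nv}$ converges in probability to that of $B(u)$.

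It follows that $W_n+W_n^*$ converges weakly to the sum of two independent copies of $B$, which has the law of $\sqrt2B$. By (E3), $\delta_n^{-1}\hb^*$ converges in law to the minimizer of $\frac12v^\top Av+\sqrt2B(u)$. By self-similarity this has the law of $2^{1/(3-\kappa)}V$.

If the conditional law of $\delta_n^{-1}(\hb^*-\hb)$ converged in probability to that of $V$, the same limit would be the sum of two independent copies of $V$. Since $EV=0$ and $0<E|V|^2<\infty$, comparing second moments gives $2^{2/(3-\kappa)}=2$. This forces $\kappa=1$.\hfill$\square$

\end{document}
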